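# Does the Curse of Dimensionality in Solution Space Survive Nonlinearity?

Claude

*Autonomous unpublished manuscript*

## Abstract

You, Molu and Abraham (2025) observe that the Hamilton–Jacobi–Bellman (HJB) equation of a linear-quadratic regulator (LQR) can have exponentially many solutions, only one of which stabilizes the system. We show that this lower bound extends to no neighborhood of the linear problem. If any nonnegative bump, however small, is added to the state cost, the undiscounted HJB equation has **at most two** $C^2$ solutions, in every dimension. For a small bump it has **exactly two**. The cause is a rigidity theorem for control-affine problems that are linear-quadratic outside a compact set. We also quantify the collapse. With a bump of height $\eta$, the least uniform temporal-difference error of a candidate with both stable and unstable closed-loop modes is $\Theta(\eta/\log(1/\eta))$, already on a ball of radius polynomial in $1/\eta$.

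## 1 Introduction

Value-based reinforcement learning looks for a function with zero Bellman residual and then acts greedily with respect to it. In continuous state spaces, many functions can have zero residual. For LQR, each closed-loop mode can typically be made stable or unstable independently, which gives exponentially many quadratic solutions (Willems, 1971; Borovykh et al., 2022). You et al. (2025) call this the *curse of dimensionality in solution space*. They report failures of value learning on nonlinear systems as well, but leave the nonlinear solution set open.

*Two questions decide how far their lower bound can be taken:*

**Exact solutions.** How many of the quadratic solutions remain when the problem is only nearly linear-quadratic? With a simple spectrum, they all persist under small changes of the system matrices. One might expect the same under small nonlinear changes.

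**Approximate solutions.** A learner only makes the residual small. If a solution disappears, can a sufficiently expressive model still imitate it with arbitrarily small residual?

We show that only the fully stable and the fully unstable solutions are robust. The others, which we call *saddle solutions*, account for all of the exponential growth, and a single bump removes them all at once. The bump may vanish near the equilibrium, so that the linearization and its Riccati equation are unchanged.

The mechanism is a detour. A smooth solution certifies that each of its closed-loop trajectories is a cheapest path between its endpoints. Near a linear saddle, a trajectory that comes from infinity and returns to infinity can be rerouted around any bounded region at vanishing extra cost. A trajectory through the bump therefore cannot be cheapest. Most of our work goes into showing that every saddle solution looks like a linear saddle far from the origin. No growth condition or closeness to a quadratic is assumed.

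Our contributions are:

1. A rigidity theorem: if the problem is linear-quadratic outside a compact set, then every saddle solution is exactly quadratic, up to a constant, outside a compact set (Theorem 4).
2. A collapse of the solution count to at most two (Corollary 7), with a proof that two solutions persist under all small perturbations (Theorem 10).
3. Matching upper and lower bounds on the residual of saddle candidates, independent of the architecture (Theorem 9).

Section 2 fixes the setting. Sections 3 and 4 treat exact and approximate solutions. Section 5 describes the solutions that remain, and Section 6 discusses earlier work. Longer proofs are in Appendix A.

## 2 Background

### 2.1 Problem Setting

Fix a controllable pair $(A,B)$ with state dimension $n$, and matrices $Q,R\succ0$. Write
$$S=BR^{-1}B^\top,\qquad |u|_R^2=u^\top Ru,\qquad l_0(x,u)=x^\top Qx+|u|_R^2 .$$
Let $\mathcal B_r$ be the closed ball of radius $r$ about the origin. We consider undiscounted control-affine problems with smooth data,
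$$\dot x=f_1(x)+f_2(x)u,\qquad l(x,u)=l_1(x)+|u|_R^2. \tag{1}$$

**Definition 1.** Problem (1) is a *compact perturbation of LQR* if:

- $(f_1,f_2,l_1)=(Ax,B,x^\top Qx)$ outside some ball $\mathcal B_r$;
- $l_1(0)=0$, $\nabla^2l_1(0)\succ0$, and $l_1>0$ away from the origin;
- $f_1(0)=0$, and $(Df_1(0),f_2(0))$ is controllable.

A *bump* is a smooth function $w\ge0$, not identically zero, with compact support in $\mathbb R^n\setminus\{0\}$.

All problems below are compact perturbations of LQR. They need not be small.

### 2.2 Bellman Equation

The temporal-difference (TD) error of a candidate $V$ is
$$\delta_V(x)=\min_u\big[l(x,u)+\nabla V^\top(f_1+f_2u)\big]. \tag{2}$$
The minimizer $u_V=-\frac12R^{-1}f_2^\top\nabla V$ defines the closed-loop field $X=f_1+f_2u_V$, with flow $\Phi_t$. Along every controlled trajectory,
$$\dot V\ge\delta_V-l,\quad\text{with equality along the closed loop.} \tag{3}$$
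A *solution* is a function $V\in C^2(\mathbb R^n)$ with $\delta_V\equiv0$, normalized by $V(0)=0$.

**Lemma 1.** *Suppose $V$ is $C^2$ and $|\delta_V|\le l_1/2$ on a ball about the origin. Then $\nabla V^\top X\le-l_1/2$ there, and the origin is a hyperbolic equilibrium of $X$.*

*Proof.* The inequality follows from (3). The identity $\delta_V(0)=0$ gives $f_2(0)^\top\nabla V(0)=0$, and then $\nabla\delta_V(0)=0$ gives $Df_1(0)^\top\nabla V(0)=0$. By controllability $\nabla V(0)=0$, so $X(0)=0$.

Put $H=\nabla^2V(0)$ and $J=DX(0)$. Expanding the inequality to second order gives $HJ+J^\top H\prec0$, which excludes eigenvalues of $J$ on the imaginary axis. ∎

We call $V$ *stable*, *antistable* or *saddle* when the origin is, respectively, a hyperbolic sink, source or saddle of $X$. The stable and unstable sets of the origin are $W^s$ and $W^u$. In the setting of Lemma 1, LaSalle's principle shows that every half-orbit confined to a compact set converges to the origin.

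### 2.3 The Linear Problem

A *Riccati solution* is a real symmetric matrix $P$ satisfying
$$A^\top P+PA-PSP+Q=0. \tag{4}$$
Write $A_P=A-SP$. There are Riccati solutions $P_+\succ0\succ P_-$ for which $A_{P_+}$ and $-A_{P_-}$ are Hurwitz (Willems, 1971).

**We choose coordinates in which $P_+-P_-=I$**, and put $F=A_{P_-}$. Subtracting the two Riccati equations gives $F+F^\top=S\succeq0$. Let $\beta=\|F\|$, and fix $\alpha>0$ below the real part of every eigenvalue of $F$. Then
$$\|e^{-tF}\|\le\min(1,Ce^{-\alpha t}),\qquad t\ge0. \tag{5}$$
Here and below, $c$ and $C$ are positive constants that may change from line to line.

In these coordinates, Willems' classification says that the Riccati solutions are the matrices $P=P_+-\Pi$, where $\Pi$ is the orthogonal projector onto an $F$-invariant subspace $E$. Writing $a=\Pi x$ and $b=(I-\Pi)x$, we have
$$A_Px=Fa-F^\top b,\qquad Fa\in E,\quad F^\top b\in E^\perp. \tag{6}$$
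Thus $x^\top Px$ is a saddle solution of LQR exactly when $\Pi\ne0,I$. We then call $P$ a saddle Riccati solution.

If $F$ has distinct eigenvalues, there are at most $2^n$ Riccati solutions, with equality when the eigenvalues are real. The count $\binom{2n}{n}$ of You et al. also includes nonsymmetric matrices. Their example $A=B=Q=R=I$ has a continuum of symmetric solutions.

For any Riccati solution $P$, the substitution $v=u+R^{-1}B^\top Px$ turns the linear problem into
$$\dot x=A_Px+Bv,\qquad l_0=|v|_R^2-\tfrac{d}{dt}\,x^\top Px. \tag{7}$$
To a candidate $V$ we attach
$$U=V-x^\top P_-x,\qquad \tilde U=x^\top P_+x-V,\qquad\text{so that}\quad U+\tilde U=|x|^2 .$$

**Time reversal.** Replacing $(f_1,f_2,V)$ by $(-f_1,-f_2,-V)$ preserves $\delta_V$ and reverses $X$. It exchanges $(F,U,W^u)$ with $(F^\top,\tilde U,W^s)$.

**Lemma 2.** *For $s\ge1$, the system $\dot x=Fx+Bv$ can be steered from any $x_0$ to any $y$ in time $s$, within the ball of radius $C(|x_0|+|y|)$, with*
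$$\int_0^s|v|_R^2\,dt\le(1+Ce^{-2\alpha s})\,|x_0-e^{-sF}y|^2 .$$

*Proof.* Let $G_t=\int_0^te^{-\tau F}Se^{-\tau F^\top}d\tau=I-e^{-tF}e^{-tF^\top}$. Controllability gives $G_s\succeq G_1\succ0$. With $h=x_0-e^{-sF}y$, take $v(t)=-R^{-1}B^\top e^{-tF^\top}G_s^{-1}h$. The energy is $h^\top G_s^{-1}h$, and the trajectory is
$$x(t)=e^{-(s-t)F}y+G_{s-t}e^{-tF^\top}G_s^{-1}h .$$
Both claims follow from (5). ∎

## 3 On the Saddle Solutions of the Nonlinear Bellman Equation

### 3.1 Saddle Solutions Are Quadratic at Infinity

The following lemma serves for both exact and approximate solutions.

**Lemma 3.** *There is a constant $N\ge1$, depending only on $(A,B,Q,R)$, such that the following holds for every $M\ge1$, all $T\ge T_0(M)$ and all $0\le\epsilon\le M$.*

*Let $V$ be a $C^2$ function and $X$ a $C^1$ field, both defined near $\mathcal B=\mathcal B_{e^{NT}}$. Suppose that $V(0)=0$, that $\nabla V^\top X<0$ away from the origin, and that the origin is a hyperbolic saddle of $X$. Define $W^u$ and $W^s$ using orbits within $\mathcal B$. Assume:*

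- **(H1)** *Every trajectory of $\dot x=Ax+Bu$ in $\mathcal B$ of duration $s\le NT$ satisfies $V(x(0))-V(x(s))\le\int_0^sl_0\,dt+\epsilon$.*
- **(H2)** *$U\le\epsilon$ on $W^u$, and $|y-e^{-sF}\Phi_s(y)|\le M$ whenever $s\ge0$ and $\Phi_s(y)\in W^u$.*
- **(H3)** *$\tilde U\le\epsilon$ on $W^s$, and $|y-e^{-sF^\top}\Phi_{-s}(y)|\le M$ whenever $s\ge0$ and $\Phi_{-s}(y)\in W^s$.*

*Then some saddle Riccati solution $P$ satisfies $|V-x^\top Px|\le2\epsilon+e^{-T}$ on $\mathcal B_{e^T}$.*

*Proof.* See Appendix A. ∎

The idea is that (H1) bounds from above the inner products between the asymptotic data of $W^u$ and $W^s$. Because the two manifolds link, these products are also bounded from below. The expanding flow $e^{tF}$ then forces them to be almost zero, which identifies the invariant subspace $E$.

**Theorem 4 (Rigidity).** *Let $V$ be a saddle solution of a compact perturbation of LQR. Then there is a unique saddle Riccati solution $P$ such that $V-x^\top Px$ is constant outside a compact set.*

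*Proof.* For any Riccati solution $P$, put $\psi=V-x^\top Px$ and $q=\frac12\nabla\psi$. Outside $\mathcal B_r$, the HJB equation reads $2q^\top A_Px=q^\top Sq$. Differentiating it and using the symmetry of $Dq$, we find that closed-loop orbits outside $\mathcal B_r$ satisfy
$$\dot x=A_Px-Sq,\qquad \dot q=-A_P^\top q,\qquad \dot\psi=-q^\top Sq. \tag{8}$$

*Step 1: $\psi$ is bounded for some $P$.* First take $P=P_-$, so that $\psi=U$ and $A_P=F$. By (8), both $U$ and $|q|$ are nonincreasing while an orbit is outside $\mathcal B_r$. Every orbit in $W^u$ comes from $\mathcal B_r$, so
$$\sup_{W^u}U<\infty,\qquad \sup_{W^u}|X-Fx|<\infty. \tag{9}$$
The derivative of $e^{-sF}\Phi_s(y)$ in $s$ is $e^{-sF}(X-Fx)$, evaluated along the orbit. Hence (5) and (9) give (H2), with constants independent of $T$. Time reversal gives (H3).

For (H1), split a trajectory of the linear system at its first and last visits to $\mathcal B_r$, if there are any. Inequality (3) applies to the outer pieces. On the middle piece, $V$ drops by at most its oscillation on $\mathcal B_r$, while $l_0\ge0$.

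Lemma 3 therefore applies for all large $T$ with one fixed value $\epsilon=M$. The saddle Riccati solutions form a compact set. Letting $T\to\infty$ along a subsequence gives a saddle $P$ with $|\psi|\le2M$ on $\mathbb R^n$. Fix this $P$.

*Step 2: $q$ is bounded.* Follow the orbit of $x\notin\mathcal B_r$. It cannot blow up outside $\mathcal B_r$, because the equations for $(x,q)$ in (8) are linear. If it reaches $\mathcal B_r$ within unit time, then $|q(x)|\le e^\beta\max_{\mathcal B_r}|q|$. Otherwise, controllability of $(A_P,B)$ gives
$$c|q(x)|^2\le\int_0^1q^\top Sq\,dt\le4M .$$

*Step 3: $\psi$ is constant far away.* We now have $X=A_Px+O(1)$. So the flow is complete, and (6) gives $\dot a=Fa+O(1)$. By (5), $|a(0)|\le|a(t)|+C$ for $t\ge0$. Consequently there is $r_1$ such that the forward orbit avoids $\mathcal B_r$ whenever $|a(0)|>r_1$.

On such an orbit, $\langle q(t),e^{tA_P}h\rangle$ is constant by (8). For $h\in E^\perp$ it tends to zero. Hence $\psi(a,b)$ does not depend on $b$ when $|a|>r_1$. By time reversal, and after enlarging $r_1$, it does not depend on $a$ when $|b|>r_1$.

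Both $E$ and $E^\perp$ are nonzero, so we can fix $a_0\in E$ and $b_0\in E^\perp$ of norm greater than $r_1$. If $|a|>r_1$, then $\psi(a,b)=\psi(a,b_0)=\psi(a_0,b_0)$. The case $|b|>r_1$ gives the same value. Uniqueness of $P$ is clear. ∎

### 3.2 Counting the Solutions

**Theorem 5.** *A stable solution is positive definite and equals the value function. There is at most one antistable solution, and it is negative definite.*

*Proof.* Let $V$ be stable. The derivation of (9) did not use the saddle property. Its time reversal gives $V\ge x^\top P_+x-C$ on $W^s$, and hence on $\overline{W^s}$. This closure is forward invariant and $V$ decreases along orbits, so every forward orbit in it is bounded and converges to the origin. Thus $W^s$ is closed as well as open, and $W^s=\mathbb R^n$.

By (3), the closed loop from $x$ has cost $V(x)$, which is positive for $x\ne0$. Any trajectory of finite cost approaches the origin along a sequence of times, so by (3) it costs at least $V(x)$. Time reversal proves the second claim. ∎

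**Theorem 6.** *Fix a compact perturbation of LQR and a bump $w$, and consider the state costs $l_1+\eta w$ for $\eta\ge0$. For each saddle Riccati solution $P$, there is **at most one pair** $(\eta,V)$ such that $V$ is a saddle solution at parameter $\eta$ and is associated with $P$ by Theorem 4.*

*Proof.* Let $(\eta_1,V_1)$ and $(\eta_2,V_2)$ be two such pairs, with $\eta_2\ge\eta_1$. Then $\Delta=V_2-V_1$ equals a constant $\Delta_\infty$ outside a compact set. Along the closed loop of $V_2$, (3) gives
$$\dot\Delta\le-(\eta_2-\eta_1)w\le0 .$$

For this closed loop, $W^s$ and $W^u$ are countable unions of $C^1$ discs of dimension less than $n$. The complement of their union is therefore dense. Every orbit in that complement is unbounded in both time directions. On such an orbit, monotonicity forces $\Delta\equiv\Delta_\infty$ and $(\eta_2-\eta_1)w\equiv0$.

By continuity these identities hold everywhere. Hence $\eta_1=\eta_2$, and $\Delta\equiv\Delta(0)=0$. ∎

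**Corollary 7 (Collapse).**

1. *For every LQR problem as in Section 2.1, every bump $w$ and every $\eta>0$, the problem with state cost $x^\top Qx+\eta w$ has **at most two** solutions. Neither is a saddle.*
2. *Suppose $F$ has distinct eigenvalues. Then every compact perturbation of LQR has at most $2^n$ solutions. After any multiple $\eta w$ of a given bump is added to its cost, it has at most two, except for at most $2^n-2$ values of $\eta\ge0$.*

*Proof.* In the first part, each saddle $P$ is already used by the pair $(0,x^\top Px)$. In the second, there are at most $2^n-2$ saddle Riccati solutions. Apply Theorems 4–6. ∎

The first part needs no spectral assumption. In the example of You et al., it removes the entire ring of indefinite solutions. The second part allows arbitrarily strong nonlinearity in the dynamics on an arbitrarily large ball.

## 4 An Error Floor in Learning Saddle Solutions

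We now take linear dynamics and the state cost $x^\top Qx+\eta w$, where $w$ is a fixed bump supported in $\mathcal B_r$. Constants may depend on $(A,B,Q,R,w)$, but not on $\eta$ or $V$.

For $0<\rho\le\infty$, define
$$\mathcal E(\eta,\rho)=\inf_V\ \sup_{0<|x|<\rho}\frac{|\delta_V(x)|}{\min(1,|x|^2)},$$
where $V$ ranges over all saddle candidates that are $C^2$ on $\{|x|<\rho\}$. We call the supremum the *weighted error* of $V$. Near the origin it measures the residual relative to the state cost, much as the training loss of You et al. does.

A quadratic saddle that ignores the bump has weighted error $\Theta(\eta)$. We show that no candidate improves on this by more than a logarithm.

**Lemma 8.** *Let $\eta$ be small and $T=(4\beta/\alpha)\log(1/\eta)$. Suppose a saddle candidate with $V(0)=0$ has weighted error $d\le\eta/T$ on $\{|x|<e^{(N+1)T}\}$. Then some saddle Riccati solution $P$ satisfies $|V-x^\top Px|\le C\eta$ on $\mathcal B_{e^T}$.*

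*Proof.* See Appendix A. ∎

**Theorem 9.** *Suppose a saddle Riccati solution exists, as it always does for $n\ge3$. There are $c,C,\kappa,\kappa'>0$ such that, for all small $\eta>0$,*
$$\frac{c\,\eta}{\log(1/\eta)}\le\mathcal E(\eta,\rho)\le\frac{C\,\eta}{\log(1/\eta)}\qquad\text{whenever }\ \eta^{-\kappa}\le\rho\le\infty .$$
*A polynomially large radius is necessary: $\mathcal E(\eta,\rho)\le C\eta^{3/2}$ for $\rho\le\eta^{-\kappa'}$.*

*Proof of the lower bound.* Take $T$ as in Lemma 8, and define $\kappa$ by $\eta^{-\kappa}=e^{(N+1)T}$. Let $V$ be a saddle candidate with weighted error $d$. We may assume $V(0)=0$ and $d\le\eta/T$.

Take $P$ from Lemma 8 and put $\psi=V-x^\top Px$. By (3) and (7), every trajectory of $\dot x=A_Px+Bv$ satisfies
$$\dot\psi\ge-|v|_R^2+\delta_V-\eta w, \tag{10}$$
with equality along the closed loop. Set $T_1=T/(2\beta)$, so that $e^{-\alpha T_1/2}=\eta$.

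*Step 1: an orbit through the bump.* The bump is bounded below by a positive constant on some fixed ball. Whatever $\Pi$ is, this ball contains a point $x_*$ with $|\Pi x_*|\ge c$ and $|(I-\Pi)x_*|\ge c$. Let $x(t)=a(t)+b(t)$ be the closed-loop orbit with $x(0)=x_*$.

As long as $|t|\le T_1$ and the orbit stays in $\mathcal B_{e^T}$, equality in (10) gives
$$\int|v|_R^2\,dt\le C\eta+2dT_1\le C\eta. \tag{11}$$
Consequently $|x(t)|\le Ce^{\beta|t|}\le Ce^{T/2}$. So the orbit does stay in $\mathcal B_{e^T}$, and (11) holds on all of $[-T_1,T_1]$. Also $|x(t)-x_*|\le C\sqrt{|t|}$ for $|t|\le1$, whence $\int_{-1}^1w(x(t))\,dt\ge c$.

By (6), $\dot b=-F^\top b+(I-\Pi)Bv$. Young's convolution inequality, (5) and (11) give $\int_{T_1/2}^{T_1}|b|^2dt\le C\eta$. The same holds for $a$ in backward time. We can therefore choose $t_+\in[T_1/2,T_1]$ and $t_-\in[-T_1,-T_1/2]$ with
$$|b(t_+)|^2+|a(t_-)|^2\le C\eta/T. \tag{12}$$
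Integrating the equality in (10) gives
$$\psi(x(t_-))-\psi(x(t_+))\ge c\eta-2dT_1. \tag{13}$$

*Step 2: a detour.* Put $a_*=e^{-t_+F}a(t_+)$ and $b_*=e^{t_-F^\top}b(t_-)$. By (5) and (11), these lie within $C\sqrt\eta$ of $a(0)$ and $b(0)$. Their norms are thus between two positive constants.

Choose a constant $\ell$ such that $|e^{tF}a_*|$ and $|e^{tF^\top}b_*|$ exceed $r+1$ for all $t\ge\ell$. The path
$$\bar x(t)=e^{(\ell+t)F}a_*+e^{(\ell-t)F^\top}b_*,\qquad t_-+\ell\le t\le t_+-\ell,$$
solves $\dot x=A_Px$. Its two terms are orthogonal, so $r+1<|\bar x(t)|\le Ce^{T/2}$ throughout.

The path starts at $b(t_-)+O(\eta)$ and ends at $a(t_+)+O(\eta)$. By (12), these endpoints are within $C\sqrt{\eta/T}$ of $x(t_-)$ and $x(t_+)$. By controllability, we can correct both endpoints during the first and last unit of time. This takes energy at most $C\eta/T$ and moves the path by less than $1$.

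The corrected path avoids the support of $w$, so (10) gives
$$\psi(x(t_-))-\psi(x(t_+))\le C\eta/T+2dT_1 .$$
Comparison with (13) yields $d\ge c\eta/T$ for small $\eta$. ∎

*Proof of the upper bounds.* Fix a saddle $P$. Using a partition of unity, write $w=w_1+w_2$ with $w_1,w_2\ge0$ smooth, where $c\le|b|\le r$ on the support of $w_1$ and $c\le|a|\le r$ on the support of $w_2$.

Let $T=\log(1/\eta)/(4\beta)$. For a Lipschitz function $\phi:[0,T]\to[0,1]$ with $\phi(0)=1$ and $\phi(T)=0$, set $V=x^\top Px+\psi$, where
$$\psi(x)=\eta\int_0^T\phi(t)\big[w_1(e^{tA_P}x)-w_2(e^{-tA_P}x)\big]dt .$$
By (5) and (6), $\psi$ vanishes on a fixed ball about the origin. So $V$ is a saddle candidate, and $\delta_V$ vanishes on a fixed ball as well. Integration by parts gives
$$\delta_V=-\eta\int_0^T\phi'(t)\big[w_1(e^{tA_P}x)+w_2(e^{-tA_P}x)\big]dt-\tfrac14\nabla\psi^\top S\nabla\psi .$$
The last term is $O(\eta^2e^{2\beta T})=O(\eta^{3/2})$.

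By (5), every orbit of $A_P$ spends a uniformly bounded time in the support of each $w_i$. Taking $\phi=1-t/T$ therefore gives weighted error $O(\eta/T)$ on $\mathbb R^n$.

Taking instead $\phi=1$ on $[0,T-1]$ makes the integral vanish for $|x|\le ce^{\alpha T}$. This proves the last claim with $\kappa'=\alpha/(5\beta)$. ∎

The lower bound also makes the collapse robust. Change the state cost further, by less than $c\eta/\log(1/\eta)$ in the weighted norm on the ball of radius $\eta^{-\kappa}$, and change the problem arbitrarily outside that ball. There is still no saddle solution, since it would contradict Theorem 9.

## 5 What Is Left

### 5.1 Two Solutions Persist

**Theorem 10.** *For every $r$ there is $\eta_0>0$ with the following property. If a compact perturbation of LQR is supported in $\mathcal B_r$ and has $C^2$ norm at most $\eta_0$, then it has both a stable and an antistable solution.*

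*Proof.* See Appendix A. The argument is the standard stable-manifold construction. ∎

### 5.2 One Inequality Selects the Value Function

**Corollary 11.** *For all small $\eta>0$, the linear system with state cost $x^\top Qx+\eta w$ has **exactly two** solutions. For every $\eta>0$, a solution that is positive at a single state is the value function.*

*Proof.* Combine Theorem 5, Corollary 7 and Theorem 10. ∎

Two is therefore the best lower bound on the number of solutions that holds for all small compact perturbations of a given LQR problem.

The architecture of You et al. enforces positivity at every state. For exact $C^2$ solutions of the bumped problem, positivity at one state is enough. Since $w\le Cx^\top Qx$, the bump changes the optimal cost by a factor of at most $1+C\eta$.

## 6 Related Work

**Multiplicity of solutions.** The classification of quadratic solutions and the use of the gap $P_+-P_-$ are due to Willems (1971). Borovykh et al. (2022) noted that residual minimization can have $2^n$ global minima. You et al. (2025) related the multiplicity to closed-loop stability, and their nonlinear section prompted our question.

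Akian et al. (2006) represent all solutions in the dynamic-programming sense through a max-plus boundary. For the cost $|x|^2+|u|^2$ they compute nonquadratic extremal solutions of the undiscounted equation, which are not $C^2$. Bertsekas (2017) discusses multiplicity in discrete time. Among recent learning methods, Hamzi and Vaidya (2026) select a solution by prescribing its Hessian at the equilibrium, and Liu (2026) derives error bounds from relative residuals. We know of no earlier result showing that the saddle solutions disappear under perturbation, or bounding their residual from below.

**Invariant graphs in Hamiltonian dynamics.** The gradient of a $C^2$ solution is an invariant Lagrangian graph. Theorem 10 is a global version of the construction of Lukes (1969) and van der Schaft (1991).

Destroying an invariant graph with a bump that minimizers avoid is a classical idea in Aubry–Mather and converse KAM theory (Bangert, 1988; Mather, 1988). Gomes and Oberman (2008) give related obstructions using viscosity solutions, and Bialy and Polterovich (1995) prove Hopf-type rigidity for compactly supported potentials. Our detour follows that tradition, and linking is a standard tool of critical point theory (Rabinowitz, 1986). The new parts are the rigidity of saddle solutions at infinity, the resulting count and the sharp residual rate.

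## 7 Conclusion

An arbitrarily small bump reduces the smooth solutions of the LQR Bellman equation to two, in every dimension. The discarded solutions then carry a residual within a logarithm of the bump's height. The fully unstable solution survives, and it is the one reached in the main linear experiment of You et al. Their failure mode is thus robust, although the exponential count is not.

The main limitation is the class of problems and solutions. We treat undiscounted continuous-time problems, and make no claim about discounting or discrete time. Smoothness matters: for $n=1$, joining the stable solution on $x>0$ to the antistable one on $x<0$ gives a further $C^1$ solution. Special nonlinear systems, such as products of scalar problems, can still have $2^n$ solutions. Finally, Theorem 9 concerns uniform error on a large ball, with constants that depend on the plant. It does not describe training with an averaged loss on a small domain.

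## Appendix A: Deferred Proofs

### Proof of Lemma 3

Constants may depend on $M$, and $T$ is large.

Let $\mathcal P$ be the set of orthogonal projectors onto $F$-invariant subspaces. It is the common zero set of $(Z-I)^\top Z$ and $(Z-I)^\top FZ$.

We use the Łojasiewicz inequality (Bochnak et al., 1998, §2.6). It states that if $g,h$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $h$ does, then $|g|\le C|h|^\theta$ for some $\theta\in(0,1]$. Hence, for all matrices $Z$ with columns of norm at most $2$,
$$\operatorname{dist}(Z,\mathcal P)\le C\big(\|(Z-I)^\top Z\|+\|(Z-I)^\top FZ\|\big)^\theta, \tag{14}$$
where $\theta$ depends only on $F$. Set
$$\sigma=\frac{(1+4/\theta)T}{\alpha},\qquad L=e^{T+\beta\sigma},\qquad \tau=\sigma+\frac{T+\log L}{\alpha}.$$
The numbers $\sigma$, $\log L$ and $\tau$ are fixed multiples of $T$. Choose $N$ so that $\tau\le NT$ and $Le^{\beta\tau+T}\le e^{NT}$.

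*Step 1: two large discs.* Let $k=\dim W^u$, so that $0<k<n$. Every nonconstant orbit in $W^u$ leaves $\mathcal B_{2L}$. Otherwise it would return to the origin, although $V$ is negative and decreasing along it. By (H2) and (5), the norm along such an orbit never falls more than $M$ below an earlier value.

Multiply $X$ by a smooth cutoff that equals $1$ on $\mathcal B_{3L/2}$, is positive for $|x|<2L$ and vanishes elsewhere. Push a small disc about the origin in the local unstable manifold forward under the resulting flow. By compactness, there is a time by which every boundary point has exceeded norm $3L/2$.

This gives a $C^1$ embedding $y:D^k\to W^u\cap\mathcal B_{2L}$ of the closed unit disc, with $y(0)=0$ and $|y|\ge L$ on $\partial D^k$. Construct $y':D^{n-k}\to W^s\cap\mathcal B_{2L}$ in the same way.

The sign of $V$ shows that $W^u\cap W^s=\{0\}$, and the intersection is transverse. Thus $y(\xi)-y'(\xi')$ has exactly one zero in $\mathcal D=D^k\times D^{n-k}$, and its Brouwer degree is $\pm1$.

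By (H2), $|\Phi_t(y(\xi))|\le3Le^{\beta t}$, so these orbits remain in $\mathcal B$ up to time $\tau$. The same holds backward for $y'$. Define
$$\zeta(\xi)=e^{-\tau F}\Phi_\tau(y(\xi)),\qquad \omega(\xi')=e^{-\tau F^\top}\Phi_{-\tau}(y'(\xi')).$$
These continuous maps are within $M$ of $y$ and $y'$, so their norms are at most $3L$.

*Step 2: an upper bound on inner products.* Call $z$ *admissible* if $|z|\le3L$ and $z=e^{tF}\zeta(\xi)$ for some $\xi$ and some $t\in[0,\sigma]$.

Given such a $z$ and $x\in\mathcal B_{6L}$, use Lemma 2 to steer from $x$ to $\Phi_\tau(y(\xi))$ in time $\tau-t$. The path stays in $\mathcal B$, and $L^2e^{-2\alpha(\tau-t)}\le e^{-2T}$. By (H1), (7) and (H2), and then by time reversal,
$$U(x)\le|x-z|^2+2\epsilon+Ce^{-2T},\qquad \tilde U(x)\le|x-\omega|^2+2\epsilon+Ce^{-2T} \tag{15}$$
for every value $\omega=\omega(\xi')$. Add these inequalities at $x=z+\omega$ and use $U+\tilde U=|x|^2$. This gives
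$$\langle z,\omega\rangle\le3M. \tag{16}$$

Every value of $\zeta$ is admissible, so
$$|\zeta-\omega|^2\ge|\zeta|^2+|\omega|^2-6M. \tag{17}$$
In particular $|\zeta-\omega|>L/2$ on $\partial\mathcal D$. Since $\zeta-\omega$ is within $2M$ of $y-y'$, it also has degree $\pm1$, and its image contains $\mathcal B_{L/2}$.

*Step 3: linking gives a lower bound.* Fix an admissible $z$ and consider the homotopy
$$(1-s)\zeta(\xi)+sz-\omega(\xi'),\qquad0\le s\le1 .$$
At $s=1$ the map does not depend on $\xi$. If it has no zero on $\partial\mathcal D$, it therefore has no zero at all, and its degree is $0$. The degree at $s=0$ is nonzero. So there are $s\in[0,1]$ and $(\xi_0,\xi_0')\in\partial\mathcal D$ with
$$m:=\omega(\xi_0')=(1-s)\zeta(\xi_0)+sz .$$

By (16), $|m|^2\le3M$. Thus $\xi_0'$ is not a boundary point, so $\xi_0$ is. It follows that $(1-s)(L-M)\le\sqrt{3M}+3Ls$, which gives $s\ge1/5$. For any value $\omega$, another use of (16) gives
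$$s\langle z,\omega\rangle=\langle m,\omega\rangle-(1-s)\langle\zeta(\xi_0),\omega\rangle\ge-\sqrt{3M}\,|\omega|-3M .$$
Therefore
$$|\langle z,\omega\rangle|\le C(1+|\omega|). \tag{18}$$

*Step 4: the flow improves the bound.* Let $\zeta$ and $\omega$ be any values of the two maps with norms at most $2e^T$. Then $e^{tF}\zeta$ is admissible for $0\le t\le\sigma$. By (18), the function $g(t)=\langle e^{tF}\zeta,\omega\rangle$ satisfies $|g|\le Ce^T$ on $[0,\sigma]$.

By Cayley–Hamilton, $g$ solves the scalar linear differential equation whose characteristic polynomial is that of $F$. Its solution space is finite-dimensional and translation invariant, and all characteristic roots have real part greater than $\alpha$. Hence $|g(0)|+|g'(0)|\le Ce^{-\alpha\sigma}\sup_{[\sigma-1,\sigma]}|g|$. That is,
$$|\langle\zeta,\omega\rangle|+|\langle F\zeta,\omega\rangle|\le Ce^{-4T/\theta}. \tag{19}$$

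*Step 5: the invariant subspace.* By Step 2, every point of $\mathcal B_{e^T}$ can be written as $\zeta-\omega$. By (17), both terms then have norm at most $2e^T$.

Write the $i$-th basis vector as $\zeta_i-\omega_i$, and let $Z$ have columns $\zeta_i$. Then $Z-I$ has columns $\omega_i$. By (19), $|\zeta_i|\le2$. By (14) and (19), some $\Pi\in\mathcal P$ satisfies $\|Z-\Pi\|\le Ce^{-4T}$.

Now let $|x|\le e^T$, and choose values with $\zeta-\omega=\Pi x-(I-\Pi)x$. By (19), both $(Z-I)^\top\zeta$ and $Z^\top\omega$ are $O(e^{-4T})$. Hence $(I-\Pi)\zeta$ and $\Pi\omega$ are $O(e^{-3T})$, and so
$$\zeta=\Pi x+O(e^{-3T}),\qquad \omega=(I-\Pi)x+O(e^{-3T}).$$
For $P=P_+-\Pi$ we have
$$V-x^\top Px=U-|(I-\Pi)x|^2=|\Pi x|^2-\tilde U .$$
The two inequalities in (15) now give $|V-x^\top Px|\le2\epsilon+Ce^{-2T}\le2\epsilon+e^{-T}$.

Finally, $W^u$ contains a point of norm $e^T$, at which $U\le M$. This excludes $\Pi=0$. The same argument with $W^s$ excludes $\Pi=I$. ∎

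### Proof of Lemma 8

For small $\eta$, Lemma 1 applies. We verify (H1)–(H3) with $\epsilon=C\eta$ and $M=C$. Since $e^{-T}\le\eta$, Lemma 3 then gives the result.

*Hypothesis (H1).* By (3), any trajectory of duration $s$ in the domain satisfies
$$V(x(0))-V(x(s))\le\int_0^s(l_0+\eta w)\,dt+sd .$$
Steering between points of $\mathcal B_r$ in unit time shows that the oscillation of $V$ on $\mathcal B_r$ is at most a constant $C_0$.

Split an arbitrary trajectory at its first and last visits to $\mathcal B_r$, if there are any. The bump vanishes on the outer pieces. Let $J=\int l_0\,dt$ over the middle piece. If $J\ge C_0$, the drop of $V$ on that piece is at most $J$. If $J<C_0$, then $\int w\,dt\le CJ\le C$. In both cases,
$$V(x(0))-V(x(s))\le\int_0^sl_0\,dt+C\eta+sd. \tag{20}$$
Since $d\le\eta/T$, this proves (H1).

*Hypotheses (H2) and (H3).* Let $|y|\le e^{NT}$. By Lemma 2, we can steer from $0$ to $y$ in time $NT/\alpha$, with bounded energy and within the domain of $V$. Then (20) and (7) give $U(y)\ge-C$.

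Along an orbit $y(t)$ in $W^u$ we therefore have $0\le-V\le C(1+|y|^2)$. Lemma 1 gives $\dot V\le-c|y|^2$. Hence
$$\frac{d}{dt}\log(1-V)\ge c\min(1,|y|^2),\qquad\text{and so}\qquad\int_{-\infty}^t\min(1,|y|^2)\,dt'\le CT .$$

Write the orbit as $\dot y=Fy+Bv$. By (3) and (7), $\dot U=-|v|_R^2+\delta_V-\eta w$. Integrating from $-\infty$ gives
$$U(y(t))+\int_{-\infty}^t|v|_R^2\,dt'\le CdT\le C\eta .$$
Thus $U\le C\eta$ on $W^u$. Because $U\ge-C$, we also get $\int|v|_R^2\le C$. By Cauchy–Schwarz and (5),
$$|y(0)-e^{-sF}y(s)|=\Big|\int_0^se^{-tF}Bv(t)\,dt\Big|\le C .$$
This proves (H2), and time reversal gives (H3). ∎

### Proof of Theorem 10

Substitute $\nabla V=2(P_-x+p)$ in (2) and divide by $2$. The HJB equation becomes $h(x,p)=0$, where
$$h(x,p)=p^\top Fx-\tfrac12p^\top Sp+h_1(x,p).$$
The term $h_1$ is a polynomial of degree at most two in $p$. Its coefficients are supported in $\mathcal B_r$ and have $C^2$ norm $O(\eta_0)$. Both $h_1$ and its gradient vanish at the origin.

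Multiply $h_1$ by a fixed, compactly supported smooth cutoff in $p$ that equals $1$ for $|p|\le2r+1$. In the coordinates $(z,p)$ with $z=x-p$, Hamilton's equations are $\dot z=Fz$, $\dot p=-F^\top p$, plus a smooth perturbation. This perturbation vanishes at the origin and has global Lipschitz constant $O(\eta_0)$.

We apply the Hadamard–Perron theorem (Katok and Hasselblatt, 1995, §6.2). For a sufficiently small Lipschitz constant, it states that the stable set of the origin is the graph of a $C^1$ map $z=g(p)$ over all of $\mathbb R^n$, with $g(0)=0$ and $\operatorname{Lip}g\le1/2$. The flow contracts this graph exponentially.

The map $p\mapsto p+g(p)$ is then a $C^1$ diffeomorphism. So the stable set is also a graph $p=p(x)$, with $|p(x)|\le2|x|$. The cutoff has no effect near this graph.

The flow preserves $h$ and the symplectic form, while orbits and tangent vectors on the graph tend to zero. Hence $h=0$ on the graph and $Dp$ is symmetric. Therefore $2(P_-x+p(x))$ is the gradient of a $C^2$ solution. Its closed loop is the projection of the flow on the graph, so the solution is stable. Time reversal gives the antistable solution. ∎
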